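# Complex-time spikes determine the forced fraction in excitatory–inhibitory neural populations with cascaded synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the exact mean field of quadratic integrate-and-fire neurons, weakly forcing a fraction $p$ of the inhibitory cells with amplitude $A$ has almost the same effect as forcing all of them with amplitude $pA$. We ask whether the population activity nevertheless determines how the stimulus was distributed. We consider an excitatory–inhibitory network with alpha-function synapses and a positive, nonsingular coupling matrix. The excitatory cells are unforced, and the inhibitory cells form finitely many groups with distinct band-limited drives. On every trajectory that is bounded for all times and has nonconstant population rates, we prove that an arbitrarily short exact record of the inhibitory rate determines the number of groups, their sizes and their separate activities. If there are at least two groups, it also determines every drive and every network parameter. No parameter, waveform or recording gain has to be known. The group sizes appear as residues of the rate at singularities in complex time, and winding around one singularity produces further ones at which the groups separate. The result fails at equilibria, and it fails if the drives are only required to be real-analytic.

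> **An input to a neural population seldom reaches all of its cells, and a population recording does not label those it reaches. For weak inputs, the response depends mainly on the strength of the input multiplied by the fraction of cells receiving it. We show that, in a mean-field model of an excitatory–inhibitory circuit under partial periodic forcing, the two factors can be told apart on every attractor. Continued to complex times, the firing rate has singularities whose weights are the sizes of the forced and unforced groups. This is a uniqueness statement for noise-free data, and it applies equally to locked, quasiperiodic and chaotic activity.**

## I. Introduction

The Ott–Antonsen ansatz [1] reduces large networks of theta or quadratic integrate-and-fire (QIF) neurons to a few exact macroscopic equations [2,3]. Uribarri and Mindlin [4] applied it to excitable units of which only some are forced, and observed a secondary resonance caused by the partial forcing. Contreras-Aso, Marín-Rodríguez and Mindlin [5] then treated excitatory–inhibitory QIF networks with second-order synapses. They found that forcing a fraction $p$ with amplitude $A$ mimics uniform forcing with amplitude $pA$, even through the transition to chaos. They traced this to equations for the population means that differ by terms of order $p(1-p)A^2$.

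This raises a question about what the population rate retains. Could the remainder be absorbed by adjusting the amplitude, adding harmonics, or retuning the network? If it cannot, does the rate determine the forced fraction when the stimulus and the network are both unknown?

Inverse problems for neural mean fields have mostly been approached numerically. Degree distributions and the proportion of inhibitory cells have been reconstructed from global fields of leaky integrate-and-fire networks [6]. Closest to our setting, Ratas and Pyragas [7] fitted the parameters and hidden variables of a single QIF population, with known structure and input, to one macroscopic signal. Rigorous identifiability theory usually concerns generic trajectories of a model of fixed dimension with known inputs [8], or uncoupled ensembles probed by chosen controls [9]. Generic statements do not settle our question, since an attractor may lie in the exceptional set. Moreover, our unknowns include several functions and the dimension of the system.

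Our approach builds on three earlier ideas. Fefferman [10] identified feed-forward networks from the complex singularities of their input–output map. Frisch and Morf [11] related complex-time singularities to high-frequency behavior. Fournier, Levine and Tabor [12] described the clustering of singularities in the Duffing oscillator by rescaling near a logarithmic branch point. Here we prove a rescaling limit of this kind for QIF networks, where it leads to the Airy equation. Combined with Sturm's comparison argument, it yields uniqueness without any genericity assumption on the trajectory.

Section II states the result. Section III describes the solutions in complex time, and Section IV uses this description to recover the forcing. Section V discusses limitations. The proofs of the preparatory lemmas are in the appendices.

## II. Model and main result

### A. Macroscopic model

Group $j=0$ is the excitatory population $e$, with $p_0=1$. The inhibitory population $i$ consists of groups $j=1,\dots,m$, with fractions $p_j>0$ summing to one. Writing $a$ for the population containing group $j$, the equations are

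$$
\begin{aligned}
\dot r_j&=\Delta^a/\pi+2r_jv_j,\\
\dot v_j&=v_j^2-\pi^2r_j^2+f_j(t)+J^{ae}s^e-J^{ai}s^i,\\
\tau^a\dot s^a&=-s^a+w^a,\qquad \tau^a\dot w^a=-w^a+r^a,
\end{aligned}\tag{1}
$$

with population rates $r^e=r_0$ and $r^i=\sum_{j\ge1}p_jr_j$. All $\Delta^a,\tau^a,J^{ab}$ are positive, and $f_0=\eta^e$ is a constant.

The drives $f_1,\dots,f_m$ include the mean excitability. They are pairwise distinct and *band-limited*, meaning entire of exponential type, and real and bounded on the real axis. Finite sums of sinusoids are examples. The protocol of Ref. [5] is

$$
m=2,\qquad p_1=p,\qquad f_1=\eta^i+A\cos\Omega t,\qquad f_2=\eta^i. \tag{2}
$$

A *response* is a real solution of (1), with all $r_j>0$, that is defined and bounded for all real times. Every trajectory on a compact attractor is a response.

### B. What the firing rate determines

**Theorem 1.** *Take two networks of the form (1), the second marked by hats, and a response of each. Assume that in the first, $J^{ee}J^{ii}\ne J^{ei}J^{ie}$ and $(r^e,r^i)$ is not constant. Suppose that*

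$$r^i=g\,\hat r^i+h$$

*on some open time interval, where $g\neq0$ is a real constant and $h$ is entire.*

*(a) Then $g=1$, $h=0$, $\hat m=m$ and $\hat\Delta^i=\Delta^i$. After relabeling, $\hat p_j=p_j$, $\hat r_j\equiv r_j$ and $\hat v_j\equiv v_j$ for $j=1,\dots,m$.*

*(b) If $m\ge2$, then all parameters, all drives and the two responses coincide.*

The constant $g$ represents an unknown gain, and $h$ an unknown background such as any band-limited signal. The couplings of Ref. [5] satisfy the hypothesis, since $8\cdot4\ne6\cdot6$.

## III. Global behavior in complex time

### A. Units, charges and spikes

To each group we associate two *units* $\alpha=(j,\pm)$, with

$$W_\alpha=v_j\pm \mathrm i\pi r_j,\qquad F_\alpha=f_j\pm\mathrm i\Delta^a,\qquad q_\alpha=\pm p_j .$$

We write $\alpha\in a$ when the unit belongs to population $a$. Setting $G^{ae}=J^{ae}$ and $G^{ai}=-J^{ai}$, we obtain

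$$
\dot W_\alpha=W_\alpha^2+I_\alpha,\qquad I_\alpha=F_\alpha+\sum_bG^{ab}s^b,\qquad r^a=\frac1{2\pi\mathrm i}\sum_{\alpha\in a}q_\alpha W_\alpha. \tag{3}
$$

Within a population, the $F_\alpha$ are distinct entire functions and the $q_\alpha$ sum to zero. Except for Lemma 4, this section holds for any number of populations and any real matrix $G$. In particular, it applies to two networks regarded as one system.

Let $\ell_\alpha$ be a primitive of $-W_\alpha$. Then $\psi_\alpha=e^{\ell_\alpha}$ solves $\ddot\psi_\alpha+I_\alpha\psi_\alpha=0$, and $R^a=-(2\pi\mathrm i)^{-1}\sum_{\alpha\in a}q_\alpha\ell_\alpha$ is a primitive of $r^a$. The synaptic kernel $K^a(t)=te^{-t/\tau^a}/(\tau^a)^2$ vanishes at zero, so integration by parts gives

$$
s^a(t)=s^a(t_0)e^{-(t-t_0)/\tau^a}+(\tau^aw^a-R^a)(t_0)\,K^a(t-t_0)+\int_{t_0}^t\dot K^a(t-u)R^a(u)\,du. \tag{4}
$$

The double filter thus keeps the synaptic input finite when some $W_\alpha$ blows up.

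**Lemma 2 (local form).** *Let a solution be holomorphic along a segment $[t_0,t_*)\subset\mathbb C$, with all $s^a$ bounded there, and put $x=t-t_*$. For every $\Theta$, it extends to a sector $|\arg x|<\Theta$, $0<|x|<\delta(\Theta)$, of the Riemann surface of $\log x$. There is a set $S$ of units such that, as $x\to0$ in these sectors,*

$$
W_\alpha+\frac1x\to0\ \ (\alpha\in S),\qquad W_\alpha\to W_\alpha^*\ \ (\alpha\notin S),
$$

$$
s^a\to s^a_*,\qquad w^a+\frac{Q^a\log x}{2\pi\mathrm i\tau^a}\to\omega^a_*,\qquad\text{where } Q^a=\sum_{\alpha\in S\cap a}q_\alpha .
$$

*The limits are finite and independent of the sector. If all $Q^a$ vanish, the $s^a$ are holomorphic and the $W_\alpha$ meromorphic at $t_*$. If $S$ is empty, the point is regular.*

When $S$ is nonempty we call $t_*$ a *spike*, say that the units in $S$ *fire*, and call $Q^a$ the *charge* of population $a$. A spike is a point of the continued solution, and we use the same letter for its position in $\mathbb C$. Lemma 2 and the identity $(1+\tau^a\partial_t)^2s^a=r^a$ give

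$$
r^a=-\frac{Q^a}{2\pi\mathrm i\,x}+O(1),\qquad
\ddot s^a=-\frac{Q^a}{2\pi\mathrm i}\left[\frac1{(\tau^a)^2x}-\frac{2\log x}{(\tau^a)^3}\right]+O(1). \tag{5}
$$

A *path* will be a polygonal line. When it meets a spike, we continue the solution around the spike on an arbitrarily small arc of angle at most $2\pi$. By Lemma 2, the functions $\psi_\alpha,\dot\psi_\alpha,s^a$ remain continuous along the path, and (4) remains valid.

**Lemma 3 (continuation).** *A solution can be continued along every path, and meets finitely many spikes on it. On rays from a fixed regular point $t_0$, one has $|s^a(t)|\le Ce^{c|t-t_0|}$, uniformly in the direction.*

**Lemma 4 (existence).** *A response of (1) with nonconstant $(r^e,r^i)$ has a spike with $(Q^e,Q^i)\ne(0,0)$ on some ray from the origin.*

Lemmas 2 and 3 are proved in Appendix A, and Lemma 4 in Appendix B.

### B. Bursts on distant sheets

If exactly one inhibitory unit fires, (5) displays the size of its group. The difficulty is that several units may fire together, in which case their contributions add or cancel. We now show how to separate them.

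Each turn around a spike changes the regular part of $w^a$ by $-Q^a/\tau^a$. After many turns, the units receive a steep input ramp and fire in a rapid burst. The slope of the ramp in population $a$ is proportional to the real number

$$\kappa^a=\sum_bG^{ab}Q^b/(\tau^b)^2 .$$

The *signature* of a unit $\alpha\in a$ at a spike is the triple $(\kappa^a,W_\alpha^*,I_\alpha^*)$. Here $I_\alpha^*$ is the limit of $I_\alpha$, and $W^*_\alpha=\infty$ if $\alpha$ fires.

**Proposition 5.** *Let $t_*$ be a spike with $\kappa^a\ne0$, and let $\alpha\in a$. For all large integers $k$ there are spikes $t_k$, with positions $t_k\neq t_*$ tending to $t_*$, such that:*

*(i) $\alpha$ fires at $t_k$, and no other unit of $a$ does;*

*(ii) every unit that fires at $t_k$ has the same signature at $t_*$ as $\alpha$;*

*(iii) if $\kappa^b=0$ at $t_*$, then no unit of $b$ fires at $t_k$, and $(t_k-t_*)\,r^b(t_k)\to-Q^b(t_*)/2\pi\mathrm i$.*

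**Proof.** Let $N$ be the total number of units.

*Step 1: rescaling.* Put $\epsilon=k^{-1/3}$ and $x=\epsilon y$. Using Lemma 2, wind around $t_*$ to the sheet where $\log x=\log\epsilon+2\pi\mathrm ik+\operatorname{Log}y$. From $y=0$, follow any path with at most $2N+1$ sides and length at most $L$ in the variable $y$. All estimates below are uniform over such paths, for any fixed $L$.

For each unit $\beta$, let $\phi_\beta(y)$ be $\psi_\beta$ normalized by

$$
(\phi_\beta,\phi_\beta')(0)=\begin{cases}(1,-\epsilon W_\beta^*),&\beta\notin S,\\ (0,1),&\beta\in S,\end{cases}\tag{6}
$$

with $\ell_\beta\to0$ or $\ell_\beta-\operatorname{Log}y\to0$, respectively. Letting $t_0\to t_*$ in (4) gives

$$
s^b=s^b_*e^{-x/\tau^b}+\Big[\tau^b\omega_*^b-\frac{Q^b\log\epsilon}{2\pi\mathrm i}-kQ^b\Big]K^b(x)+\int_0^x\dot K^b(x-\xi)R^b\,d\xi .
$$

Fix $\lambda\geq 1$ with $\lambda^2>1+L\max_b|\kappa^b|$. As long as all $|\epsilon^2I_\beta|\le\lambda^2$, Lemma 9 of Appendix A, applied in the variable $y$, shows that the last integral is $O(\epsilon)$. Hence $s^b=s_*^b-kQ^bK^b(x)+o(1)$. For $\beta\in b$ it follows that

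$$
-\epsilon^2I_\beta=V_\beta+o(\epsilon^2),\qquad V_\beta(y,\epsilon)=y\sum_c\frac{G^{bc}Q^c}{(\tau^c)^2}e^{-\epsilon y/\tau^c}-\epsilon^2I_\beta^*. \tag{7}
$$

For large $k$ this is strictly smaller than $\lambda^2$ in modulus. By continuity, (7) holds on the whole path.

Let $\chi_\beta(y,\epsilon)$ solve $\chi''=V_\beta\chi$ with the data (6). It is entire in both variables, and Gronwall's inequality gives

$$(\phi_\beta,\phi_\beta')=(\chi_\beta,\chi_\beta')+o(\epsilon^2). \tag{8}$$

The limit $\Psi_\beta=\chi_\beta(\cdot,0)$ is a real solution of the Airy equation $\Psi''=\kappa^by\Psi$. If $\kappa^b=0$, it equals $1$ or $y$. Otherwise its nonzero real zeros lie on the half-line $\kappa^by<0$, at the points where $z=\frac23|\kappa^b|^{1/2}|y|^{3/2}$ is a zero of the Bessel function of order $-1/3$ (for $\beta\notin S$) or $1/3$ (for $\beta\in S$). In both cases McMahon's expansion [13] of these zeros reads

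$$z_n-\frac5{72z_n}=\pi n+\text{const}+O(n^{-3}). \tag{9}$$

*Step 2: units with different signatures rarely share zeros.* Let $y_n$ be the $n$th nonzero real zero of $\Psi_\alpha$, and let $y_n(\epsilon)$ be the zero of $\chi_\alpha$ that continues it analytically. Define

$$Z_\beta=\{n:\ \chi_\beta(y_n(\epsilon),\epsilon)=O(\epsilon^3)\}.$$

We claim that if $Z_\beta$ has positive upper density, then $\beta$ has the signature of $\alpha$.

There is an $l\geq1$ such that $n,n+l\in Z_\beta$ for infinitely many $n$. Since $\Psi_\beta$ vanishes at the corresponding points, $\kappa^b=\mu^2\kappa^a$ with $\mu>0$. Write $z,z'$ for the Bessel zeros $z_n,z_{n+l}$ belonging to $\alpha$. Applying (9) to both units gives

$$
(z'-z)\Big(1+\frac5{72zz'}\Big)=\pi l+O(n^{-3}),\qquad
\mu(z'-z)\Big(1+\frac5{72\mu^2zz'}\Big)=\pi l'+O(n^{-3}),
$$

with $l'$ an integer. Thus $l'=\mu l$ for large $n$. Dividing the two relations gives $(\mu^{-2}-1)/(zz')=O(n^{-3})$, so $\mu=1$. Now $\Psi_\beta$ and $\Psi_\alpha$ solve the same equation and share a zero. They are proportional, and by (6) they are equal.

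The Wronskian $\mathcal W=\chi_\alpha'\chi_\beta-\chi_\alpha\chi_\beta'$ satisfies $\mathcal W'=(V_\alpha-V_\beta)\chi_\alpha\chi_\beta$. It is $O(\epsilon^3)$ at $y_n(\epsilon)$ for each $n\in Z_\beta$. Suppose that the first nonzero term of $V_\alpha-V_\beta$ were $\epsilon^\nu P(y)$ with $\nu\le2$. Then

$$\int_{y_n}^{y_{n'}}P\,\Psi_\alpha^2\,dy=0\qquad\text{for all }n,n'\in Z_\beta .$$

This is impossible for large $n<n'$, because $P$ is a nonzero polynomial and its argument converges along the half-line. Hence $V_\alpha-V_\beta=O(\epsilon^3)$, which at $y=0$ gives $I_\beta^*=I_\alpha^*$. It also gives $\mathcal W(0)=O(\epsilon^3)$, so $W_\beta^*=W_\alpha^*$. The claim follows.

We can therefore fix $N$ indices $n$ that lie outside $Z_\beta$ for every $\beta$ whose signature differs from that of $\alpha$. Take $L$ larger than all the corresponding $|y_n|+1$.

*Step 3: reaching a spike of $\alpha$.* Fix one of these indices. In a small fixed disc around $y_n$, and for large $k$, only units with $\Psi_\beta(y_n)=0$ can fire. For these units, $Y_\beta=\phi_\beta/\phi_\beta'$ satisfies

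$$|Y_\beta'-1|=|\epsilon^2I_\beta Y_\beta^2|\le1/100 .$$

Go straight from $0$ to $y_n$, where $Y_\alpha=o(1)$. Then repeat the following two moves, stopping as soon as $Y_\alpha=0$.

1. If $|Y_\alpha|=d$, move straight to a spike at distance at most $2d$, possibly the current point. One exists, since otherwise the solution would be holomorphic on the closed disc of radius $2d$, and Rouché's theorem would give a zero of $Y_\alpha$ in it.
2. At that spike $|Y_\alpha|=d'\le4d$. Move by the displacement $-Y_\alpha$.

After the second move, $|Y_\alpha|\le d'/100$, while the units that fired at the spike have $|Y_\beta|\ge0.99d'$. A round has length at most $6d$ and divides $|Y_\alpha|$ by at least $25$. All later rounds therefore have total length at most $d'/16$, and those units never fire again. The procedure stops within $N$ rounds, at a spike of $\alpha$ located at $y_n+o(1)$.

By (8), this endpoint is $y_n(\epsilon)+o(\epsilon^2)$. If $\beta$ also fires there for arbitrarily large $k$, then $\chi_\beta(y_n(\epsilon),\epsilon)=o(\epsilon^2)$ along a sequence, and analyticity gives $n\in Z_\beta$. Thus (ii) holds at all $N$ endpoints for large $k$. So does (iii), because $xW_\beta=-y\phi_\beta'/\phi_\beta$ and $\Psi_\beta$ equals $y$ or $1$ according to whether $\beta\in S$.

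*Step 4: separation within the population.* Let $\beta\in a$ be another unit with the signature of $\alpha$. The synaptic inputs of the two units cancel exactly:

$$(\phi_\alpha'\phi_\beta-\phi_\alpha\phi_\beta')'=-\epsilon^2(F_\alpha-F_\beta)\,\phi_\alpha\phi_\beta .$$

Let $\nu\geq0$ be the order of vanishing of $F_\alpha-F_\beta$ at $t_*$. If $\beta$ fires at two endpoints $n\neq n'$, the integrals of the right side along the two paths agree. Should this happen for arbitrarily large $k$, dividing by $\epsilon^{\nu+2}$ and passing to the limit would give $\int_{y_n}^{y_{n'}}y^\nu\Psi_\alpha^2\,dy=0$. This is false, as the integrand has one sign.

For large $k$, each such $\beta$ therefore fires at no more than one of the $N$ endpoints. At least one endpoint satisfies (i), and we take it as $t_k$. ∎

## IV. Recovering the heterogeneous forcing

We regard the two networks of Theorem 1 as one system with populations $e,i,\hat e,\hat\imath$. Let $\mathcal E\subset\mathbb C$ be the set where two functions $F_\alpha$ from the same population take equal values. It has no finite accumulation point. At a spike outside $\mathcal E$, the units of any one population have distinct signatures.

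### A. Fractions and group activities

**Proposition 6.** *Let the first network satisfy the assumptions of Theorem 1, and let $a\in\{e,i\}$. Suppose that $r^a-g\hat r^a$ extends to an entire function, with $g\neq0$ real. Then $g=1$, and there is a bijection $\alpha\mapsto\hat\alpha$ from $a$ to $\hat a$ with $q_{\hat\alpha}=q_\alpha$ and $W_{\hat\alpha}\equiv W_\alpha$.*

**Proof.** By (5), $Q^a=g\hat Q^a$ at every spike.

*Step 1: a supply of spikes.* Call a spike *good* if $\kappa^a\ne0$ and either exactly one unit of $a$ fires, or none fires and $r^a\ne0$ there. We show that there are good spikes at infinitely many positions in a bounded set. Let $b$ be the other population of the first network.

Suppose first that some spike has $(Q^e,Q^i)\ne0$ and $\kappa^a=0$. Since no coupling vanishes, $Q^a\ne0$. Since the coupling matrix is nonsingular, $\kappa^b\ne0$. Apply Proposition 5 to a unit of $b$. At the resulting spikes, $Q^b\neq0$ and no unit of $a$ fires, so $\kappa^a\ne0$. By (iii), $r^a\neq0$ there for large $k$, so these spikes are good.

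Otherwise, every spike with $(Q^e,Q^i)\ne0$ has $\kappa^a\ne0$. Lemma 4 supplies such a spike, and Lemma 3 continues the second network to it. Proposition 5, applied to a unit of $a$, again gives good spikes.

*Step 2: matching the units.* Take a good spike outside $\mathcal E$ and a unit $\alpha\in a$. At the spikes $t_k$ of Proposition 5 we have $Q^a=q_\alpha\ne0$, so some unit of $\hat a$ fires too. By (ii) it has the signature of $\alpha$, and only one unit $\hat\alpha$ of $\hat a$ can have that signature. Hence $q_\alpha=gq_{\hat\alpha}$. Since $\hat\kappa^a=\kappa^a\ne0$, the same argument applies with the networks exchanged, and $\alpha\mapsto\hat\alpha$ is a bijection.

One bijection occurs at infinitely many positions in a bounded set. Fix it, and put $\delta_\alpha=W_\alpha-W_{\hat\alpha}$. At each of these spikes, $I_\alpha^*=I_{\hat\alpha}^*$ and $\delta_\alpha\to0$ for all $\alpha\in a$, including a firing unit. Therefore the entire functions

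$$(F_\alpha-F_\beta)-(F_{\hat\alpha}-F_{\hat\beta})\qquad\text{and}\qquad r^a-g\hat r^a=\frac1{2\pi\mathrm i}\sum_{\alpha\in a} q_\alpha\delta_\alpha$$

vanish at all these positions, and hence identically.

*Step 3: uniqueness at one spike.* It follows that $D=I_\alpha-I_{\hat\alpha}$ does not depend on $\alpha\in a$. With $\Sigma_\alpha=W_\alpha+W_{\hat\alpha}$, Eq. (3) gives $\dot\delta_\alpha=\Sigma_\alpha\delta_\alpha+D$. Differentiating $\sum q_\alpha\delta_\alpha=0$ and using $\sum q_\alpha=0$, we get $\sum q_\alpha\Sigma_\alpha\delta_\alpha=0$. We also have $\sum q_\alpha\Sigma_\alpha=4\pi\mathrm i\,r^a$.

At one of the chosen spikes, let $\gamma$ be the unit of $a$ that fires, or any unit of $a$ if none does. For $\beta\ne\gamma$, the differences $d_\beta=\delta_\beta-\delta_\gamma$ satisfy

$$
\dot d_\beta=\Sigma_\beta d_\beta+(\Sigma_\beta-\Sigma_\gamma)\delta_\gamma,\qquad
\delta_\gamma=-\frac1{4\pi\mathrm i\,r^a}\sum_{\beta\ne\gamma}q_\beta\Sigma_\beta d_\beta .
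$$

Because the spike is good, $\Sigma_\beta$, $1/r^a$ and $\Sigma_\gamma/r^a$ are bounded on a short segment ending at it. The $d_\beta$ thus solve a linear system with bounded coefficients and tend to zero at the endpoint. By Gronwall's inequality they vanish, and so do all $\delta_\alpha$.

Continuing back to the real axis gives $W_\alpha\equiv W_{\hat\alpha}$. There, each $q_\alpha$ has the sign of $\operatorname{Im}W_\alpha$, so $g>0$. The positive $q_\alpha$ sum to one in both populations, so $g=1$. ∎

Equality of the $W_\alpha$ implies $I_\alpha\equiv I_{\hat\alpha}$, whose imaginary part on the real axis gives $\Delta^a=\hat\Delta^a$. Taking $a=i$ proves Theorem 1(a).

### B. Drives and network parameters

We now prove Theorem 1(b), so let $m\ge2$. Since the inhibitory inputs agree,

$$(J^{ie}s^e-J^{ii}s^i)-(\hat J^{ie}\hat s^e-\hat J^{ii}\hat s^i)=\hat f_j-f_j\qquad(j\geq1), \tag{10}$$

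and the right side is entire. At every spike we have $\hat Q^i=Q^i$ and, by (5), $\hat\kappa^i=\kappa^i$.

We first show that *some spike has $Q^i\ne0$ and $Q^e=\hat Q^e=0$*. Suppose not, and take any spike outside $\mathcal E$ with $\kappa^i\ne0$. Such spikes exist by Step 1 above. Apply Proposition 5 to each inhibitory unit $\alpha$ of the first network. At the resulting spikes, one of the four units of $e$ and $\hat e$ must also fire, and it has the signature of $\alpha$. The $2m\ge4$ inhibitory signatures are distinct, so $m=2$ and this correspondence is a bijection. In particular,

$$\kappa^e=\kappa^i\quad\text{at every spike outside $\mathcal E$ with }\kappa^i\ne0. \tag{11}$$

If $\alpha$ corresponds to a unit of $e$, its spikes $t_k$ have $Q^e=\pm1$, $\hat Q^e=0$ and $Q^i\ne0$. There $\kappa^i=\hat\kappa^i=-\hat J^{ii}Q^i/(\hat\tau^i)^2\ne0$. If $\alpha$ corresponds to a unit of $\hat e$, its spikes have $Q^e=0$ and $Q^i\neq0$, and again $\kappa^i\ne0$. For large $k$, both kinds lie outside $\mathcal E$. Thus (11) holds for two linearly independent vectors $(Q^e,Q^i)$. The two rows of the coupling matrix are then equal, a contradiction.

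At the spike just found, insert (5) into the second derivative of (10). The coefficients of $1/x$ and $\log x$ show that $J^{ii}/(\tau^i)^2$ and $J^{ii}/(\tau^i)^3$ are the same in both networks. So $J^{ii}$ and $\tau^i$ agree. The synaptic filter has only one solution bounded on $\mathbb R$, so $\hat s^i=s^i$, and $J^{ie}s^e-\hat J^{ie}\hat s^e$ is entire.

The same spike has $\kappa^e\ne0$, so Proposition 5 yields a second spike with $Q^e=1$. Comparing the coefficients of $1/x$ there gives $\hat Q^e>0$, hence $\hat Q^e=1$. As before, $J^{ie}$ and $\tau^e$ agree. Consequently $r^e-\hat r^e=(1+\tau^e\partial_t)^2(s^e-\hat s^e)$ is entire.

Proposition 6 with $a=e$ now identifies $r_0$, $v_0$ and $\Delta^e$. Then $\hat s^e=s^e$, the variables $w^a$ agree, and (10) gives $\hat f_j=f_j$. Finally, equality of the excitatory inputs reads

$$(J^{ee}-\hat J^{ee})s^e-(J^{ei}-\hat J^{ei})s^i=\hat\eta^e-\eta^e .$$

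By (5), the first spike gives $\hat J^{ei}=J^{ei}$ and the second gives $\hat J^{ee}=J^{ee}$. Hence $\hat\eta^e=\eta^e$, and Theorem 1 is proved. ∎

### C. Amplitude versus forced fraction

**Corollary 7.** *Let $J^{ee}J^{ii}\ne J^{ei}J^{ie}$, and take any response to the protocol (2) with $0<p<1$ and $A,\Omega>0$. The rate $r^i$ on any open interval determines $p$, $A$, $\Omega$ and all other parameters. No network (1) with $m=1$ reproduces it. Among networks with the same $\Delta^e,\eta^e,J^{ab},\tau^a$, the same conclusions hold for a record of the unforced rate $r^e$.*

**Proof.** Suppose that both population rates were constant. Then so are the $s^a$, and the unit $(2,+)$ obeys $\dot W=W^2+c$ with $\operatorname{Im}c>0$. Any nonconstant solution tends in backward time to the repelling equilibrium, which has $\operatorname{Im}W<0$. Since $r_2>0$, it must be constant. Then $r_1$, $v_1$ and $f_1$ are constant too, a contradiction. So Theorem 1 applies.

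For the last assertion, a record of $r^e$ determines it for all real times by analyticity. It then determines, in turn, $v_0$, $s^e$, $s^i$ (from the equation for $v_0$), and $r^i=(1+\tau^i\partial_t)^2s^i$. ∎

For locked states, the charges nearest the real axis are visible in ordinary Fourier coefficients.

**Proposition 8.** *Consider a $T$-periodic response with nonconstant population rates, and let $|\operatorname{Im}t|<\sigma$ be its maximal strip of holomorphy. Then $\sigma$ is finite, the upper boundary carries finitely many spikes $t_l$ per period, and as $n\to+\infty$,*

$$
c_n:=\int_0^Tr^i(t)e^{2\pi\mathrm int/T}dt=-\sum_lQ^i(t_l)\,e^{2\pi\mathrm int_l/T}+o(e^{-2\pi n\sigma/T}).
$$

**Proof.** Lemma 4 gives $\sigma<\infty$. By Lemmas 2 and 3, each boundary point is regular or is a spike isolated along the boundary. Add $\sum_l\frac{Q^i(t_l)}{2\mathrm iT}\cot\frac{\pi(t-t_l)}T$ to $r^i$. By (5), the result is bounded for $0\le\operatorname{Im}t\le\sigma$. Shifting the contour to the boundary and applying the Riemann–Lebesgue lemma bounds its coefficients by the stated error. The cotangents are integrated by residues. ∎

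Suppose, in particular, that there is one such spike per period and that exactly one inhibitory unit fires there. Then $|c_n^2/c_{2n}|$ tends to $p$ or $1-p$ under the protocol (2), however small $A$ is. Under uniform forcing with the same proviso, the limit is $1$.

Finally, two of the hypotheses of Theorem 1 are necessary. Given any response, set

$$
\bar v=\frac{1}{r^i}\sum_{j\ge1}p_jr_jv_j,\qquad \bar f=\dot{\bar v}-\bar v^2+\pi^2(r^i)^2-J^{ie}s^e+J^{ii}s^i .
$$

The pair $(r^i,\bar v)$ solves the equations of a single inhibitory group with drive $\bar f$, and the rest of the network is unchanged. The inequality $\dot r_j\ge\Delta^a/\pi-Cr_j$ bounds the rates away from zero, so $\bar f$ is bounded and real-analytic. An exactly equivalent uniform drive therefore always exists. For $m\ge2$, under the assumptions of Theorem 1, it is never band-limited. At an equilibrium, $\bar f$ is constant, so the assumption of nonconstant rates cannot be dropped either.

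## V. Discussion and Conclusions

Within the class (1), and for nonsingular coupling, no retuning makes the amplitude–fraction equivalence of Ref. [5] exact. The inhibitory rate retains the whole stimulation protocol, and under heterogeneous forcing it also determines the network. For $m=1$ there is an obstruction to the latter conclusion: on solutions with $s^e\equiv s^i$, only the differences $J^{ae}-J^{ai}$ enter the equations.

Theorem 1 concerns exact mean-field data and provides no stability estimate. It is therefore consistent with the close numerical agreement in Ref. [5], which suggests that separating $p$ from $A$ requires a precision of order $A^2$ or better. Likewise, the harmonics in Proposition 8 show a fraction only when a suitable spike is the nearest one, and finite-size noise limits how many can be measured.

We have not treated instantaneous or first-order synapses, for which the input need not stay bounded at a spike. We have also left aside continuous distributions of amplitudes and a subdivided excitatory population, and we do not know whether the determinant condition is necessary.

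## Appendix A: Local form and continuation

**Proof of Lemma 2.** The inputs are bounded, so $(\psi_\alpha,\dot\psi_\alpha)$ has a nonzero limit at $t_*$. Let $S$ consist of the units with $\psi_\alpha\to0$. For these, $\psi_\alpha=cx+O(x^3)$ and $\dot\psi_\alpha=c+O(x^2)$ with $c\neq0$. Hence $U_\alpha=W_\alpha+1/x$ is $O(x)$, and it satisfies

$$\dot U_\alpha=-2U_\alpha/x+U_\alpha^2+I_\alpha .$$

For $\alpha\notin S$, put $U_\alpha=W_\alpha$. The variable $\omega^a=w^a+Q^a\log x/(2\pi\mathrm i\tau^a)$ satisfies

$$\tau^a\dot\omega^a=-\omega^a+\frac{Q^a\log x}{2\pi\mathrm i\tau^a}+\frac1{2\pi\mathrm i}\sum_{\alpha\in a}q_\alpha U_\alpha .$$

The forcing is integrable, so $\omega^a$ has a limit, and then so does $s^a$. The vector $X=(U,s,\omega)$, with limit $X_*$, therefore solves

$$X(x)=X_*+\int_0^xM(\xi/x)\,\big[H(\xi,X(\xi))+B\log\xi\big]\,d\xi .$$

Here $H$ is entire, and $B$ is a constant vector that vanishes when all charges do. The diagonal matrix $M(u)$ has entries $u^2$ for the components $U_\alpha$ with $\alpha\in S$, and $1$ for the others.

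Take the integral along rays. For small $\delta(\Theta)$, the right side is a contraction on the unit ball around $X_*$ in the space of bounded holomorphic functions on the sector. The same contraction estimate identifies the fixed point with the given solution on the segment. If $B=0$, a full disc can replace the sector. ∎

**Lemma 9.** *Let $\psi\not\equiv0$ solve $\ddot\psi+I\psi=0$ along a polygonal line of length $L$ with at most $n$ sides, where $I$ is continuous, $|I|\le\lambda^2$ and $\lambda\ge1$. Let $\ell$ be a logarithm of $\psi$, continuous away from the zeros, whose imaginary part jumps by at most $2\pi$ at each zero. Then $\psi$ has at most $C(1+L)\lambda$ zeros, and*

$$\int|\ell|\,|dt|\le C(1+L)^2\lambda .$$

*The constant depends only on $n$ and on bounds for the initial values of $|\operatorname{Im}\ell|$ and $|\log(|\psi|+|\dot\psi|)|$.*

**Proof.** Let $E$ be the Euclidean norm of $(\lambda\psi,\dot\psi)$. The derivative of this vector has norm at most $\lambda E$, so $|\log(E/\lambda)|\le C(1+L)\lambda$.

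Cut the line into at most $n+10L\lambda$ straight pieces of length at most $1/(10\lambda)$. On each piece, the component that is larger at the start changes by less than a fifth of its initial modulus. Denote initial values on the piece by a subscript $0$.

If that component is $\lambda\psi$, then $|\psi/\psi_0-1|<1/5$. Otherwise, parametrize the piece by $t_0+e^{\mathrm i\theta}\xi$. The function $\operatorname{Re}(e^{-\mathrm i\theta}\psi/\dot\psi_0)$ then has derivative at least $4/5$. It vanishes at most once, and $|\psi|\ge E_0|\xi-\xi_1|/2$ for some $\xi_1$ in the piece.

In both cases, $\psi$ has at most one zero on the piece, $\operatorname{Im}\ell$ changes by at most $4\pi$, and $\int|\log(\lambda|\psi|/E_0)|\,d\xi\le C/\lambda$. Summing over the pieces proves the lemma. ∎

**Proof of Lemma 3.** By Lemma 2, it suffices to treat one segment starting at a regular point. Suppose that the solution has been continued to distance $L$, past finitely many spikes. Let $\lambda^2=1+\max_\alpha\sup|I_\alpha|$ on this part of the segment. Equation (4), Lemma 9 and the exponential type of the drives give

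$$\lambda^2\le Ce^{cL}\lambda ,$$

with constants independent of $L$ and of the direction. Thus $\lambda\le Ce^{cL}$. This bounds the number of spikes and, through (4), gives the stated bound on $s^a$. At the supremum of the distances reached, Lemma 2 therefore applies and continues the solution further. ∎

## Appendix B: Existence of a charged spike

We use three classical facts.

1. If a nonconstant entire function $r$ of exponential type is real and bounded on $\mathbb R$, there is $\sigma>0$ such that $\rho^{-1}\log|r(\rho e^{\mathrm i\theta})|\to\sigma|\sin\theta|$ as $\rho\to\infty$, for almost every $\theta$. This is the Ahlfors–Heins theorem [14, Chap. 7].
2. If $\Pi\not\equiv0$ is entire of finite order, there is $M$ such that $\dot\Pi/\Pi=O(|t|^M)$ at infinity along almost every ray from the origin [15].
3. An entire function of finite order that is $O(|t|^M)$ along almost every ray is a polynomial of degree at most $M$. This follows from the Phragmén–Lindelöf principle in narrow sectors and Liouville's theorem.

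**Proof of Lemma 4.** Suppose that all spikes on all rays from the origin have zero charges. By Lemmas 2 and 3, the $s^a$ continue holomorphically along every ray and grow at most exponentially. They are therefore entire of exponential type, and so is $r=r^e=(1+\tau^e\partial_t)^2s^e$.

This function is real and bounded on $\mathbb R$. It is not constant, since otherwise $v_0$, $s^e$, $s^i$ and $r^i$ would in turn be constant.

The functions $\psi_\pm$ of the two excitatory units solve linear equations with entire coefficients, so they are entire. Put $\Phi=r\psi_+\psi_-$. The first equation of (1) gives

$$\dot\Phi=\frac{\Delta^e}\pi\psi_+\psi_-\not\equiv0,\qquad \frac{\dot\Phi}\Phi=\frac{\Delta^e}{\pi r}. \tag{B1}$$

The zeros of $\psi_\pm$ are simple. Hence the zeros of $\Phi$ have multiplicity at most three, and they are all zeros of $r$. We can thus write $\Phi=\Pi e^u$, with $u$ entire and $\Pi$ a canonical product of finite order.

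The entire function $\dot u=\Delta^e/(\pi r)-\dot\Pi/\Pi$ has finite order. By facts 1 and 2, it grows at most polynomially along almost every ray, so it is a polynomial by fact 3. Therefore $\Phi$ has finite order.

By (B1) and fact 1, $\dot\Phi/\Phi$ decays exponentially along almost every ray, so $\Phi$ is bounded along each such ray. By fact 3, $\Phi$ is constant, which contradicts (B1). ∎
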